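# Four subgroup effects are needed, and can suffice, to remove the efficiency cost of double robustness: local minimax theory for a non-probability sample with a reference survey

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust (DR) estimators that combine a non-probability sample with a survey are consistent if either the outcome models or the selection and treatment models are correct. Their variance generally exceeds the efficiency bound of each of these two models. We ask whether one estimator can attain both bounds. We study subgroup treatment effects under total squared error, uniformly near a law at which all working models hold. Covariates are bounded and of fixed dimension, and the outcome is bounded with a generalized linear model variance at that law. With at most three effects, no estimator attains both bounds unless the DR estimator already does. Four effects can suffice. We construct an estimator that attains both bounds when the two excess covariance matrices are nonsingular, have effective rank at least four, and have traces within a factor of 6/5. For $K$ effects with isotropic excess covariances, the largest tolerable ratio is $(e/2)^{K/2+o(K)}$. In an example, the worst-case local risk of the DR estimator is reduced by a factor approaching two, which is the largest possible.

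## 1 Introduction

Electronic health records contain treatments and outcomes for many patients, but these patients need not represent any target population. A probability survey that measures the same covariates can correct this selection bias. Chen, Li and Wu (2020) and Yang, Kim and Song (2020) developed DR estimators of a population mean for this design. Du, Shi, Zeng and Mukherjee (2024) treated the average treatment effect (ATE). Their Theorem 3 gives a normal limit when either the outcome models or the weighting models, namely those for selection and treatment, are correct.

However, this protection has a cost. An analyst who trusts the outcome models can avoid inverse weighting. An analyst who trusts the weighting models can use the health records to learn the population distribution of the covariates. Each generally obtains a smaller variance than the DR estimator. Their two efficiency bounds limit any improvement of the result of Du et al. We call an estimator *doubly efficient* if it attains both bounds, locally uniformly, without being told which analyst is right.

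Existing theory suggests that this is too much to ask. The weighting model is informative in two-sample problems (Hahn, 1998; Chen, Hong and Tarozzi, 2008), but regular DR estimators cannot exploit it when all models are correct (Robins and Rotnitzky, 2001). Shu and Tan (2020) give one estimator that is locally efficient for the weighting model and another that is doubly robust, and note that the first is generally not doubly robust. Other work refines the fitted weights (Leedy and Kim, 2026), shrinks between two estimators (Ghosh, Ma and de Luna, 2021), or clips the DR correction (Testa, Chiaromonte and Roeder, 2025). To our knowledge, none attains both bounds uniformly.

The closest methods use Stein shrinkage between a robust estimator and a possibly biased one (Green and Strawderman, 1991; Cheng, Liao and Shi, 2019; Rosenman et al., 2023). They gain when the bias is small, but their worst-case risk remains that of the robust estimator. Armstrong, Kline and Sun (2025) study the price of such adaptation for a scalar. Cai and Low (2004) bound minimax risks over unions of convex sets up to constant factors, which cannot decide whether a bound is attained exactly.

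We make three contributions, under the regularity conditions of Section 4. First, for three or fewer effects, a fixed fraction of the cost of double robustness is unavoidable. This covers the ATE, and it also covers dimension three, where Stein shrinkage ordinarily starts to work. Second, we construct a doubly efficient estimator when the two costs are nearly balanced and each is spread over at least four dimensions. Third, for many effects with isotropic costs, we find the exact exponential rate at which the costs may be unbalanced.

Section 2 presents the estimators and Section 3 the algorithm. Section 4 states the results, Section 5 gives an example, and Section 6 discusses limitations. Proofs are in the supplementary materials.

## 2 Proposed method

The population consists of $N$ independent and identically distributed units. Let $I_A$ and $I_B$ indicate membership in a survey $A$ and a non-probability sample $B$. As in Du et al., the samples are disjoint and $N$ is known. We observe covariates $X$ in sample $A$, and $X$, a binary treatment $T$ and an outcome $Y$ in sample $B$. Other units contribute blank records.

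The design function $\pi_A(X)=P(I_A=1\mid X)$ is known, and $d_A=1/\pi_A$. Write $\mathbb P_N$ for the average over all $N$ records, and $I_t=I_B1(T=t)$ for $t=0,1$.

Let $b_1(X),\dots,b_K(X)$ be indicators of prespecified subgroups. The target is $\theta\in\mathbb R^K$, where
$$\theta_l=E\{Y(1)-Y(0)\mid b_l(X)=1\}.$$
The ATE is the case $K=1$, $b_1=1$.

### 2.1 Identification

Let $\pi_B=P(I_B=1\mid X)$, $\pi_T=P(T=1\mid X,I_B=1)$, $g_t=E(Y\mid X,I_t=1)$ and $\Delta=g_1-g_0$.

**Assumption 1.** $Y=Y(T)$; $Y(t)\perp T\mid X,I_B=1$; $Y(t)\perp I_B\mid X$; and $\pi_B,\pi_T\in(0,1)$.

Then $\theta_l=E(b_l\Delta)/E(b_l)$. Let $g$ be the identity or the expit function. We consider two sets of laws.

- The outcome model $\mathcal M_O$ requires $g_t=g(X^\top\beta_t)$ for $t=0,1$.
- The weighting model $\mathcal M_W$ requires $\pi_B=\operatorname{expit}(X^\top\alpha)$ and $\pi_T=\operatorname{expit}(X^\top\tau)$.

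The double robustness condition is $P\in\mathcal M_O\cup\mathcal M_W$.

### 2.2 Existing estimators

We use calibrated versions of three familiar estimators. Define
$$C=I_Ad_A-\frac{I_B}{\pi_B},\qquad \psi=\frac{I_1(Y-g_1)}{\pi_B\pi_T}-\frac{I_0(Y-g_0)}{\pi_B(1-\pi_T)}.$$
Fit the working models by solving
$$\mathbb P_N(CX)=0,\qquad \mathbb P_N\{I_B(T-\pi_T)X\}=0,\qquad \mathbb P_N\{I_t(Y-g_t)X\}=0.\tag{1}$$

A population mean $Ef(X)$ can be estimated from the survey alone or, under the selection model, from both samples. Put $Z=(1-\pi_B)X$ and $q=(d_A+1/\pi_B)^{-1}$. Let
$$f^\circ=q(d_Af-\Lambda_fZ),\qquad \Lambda_f=E(qd_AfZ^\top)\{E(qZZ^\top)\}^{-1},$$
so that $E(f^\circ Z^\top)=0$. The two estimating functions are
$$G_O[f]=I_Ad_Af,\qquad G_W[f]=I_Ad_Af-Cf^\circ.$$
To use the known population size, define for $M\in\{O,W\}$
$$H_M[f]=G_M[f]-\frac{\operatorname{Cov}(G_M[f],G_M[1])}{\operatorname{Var}(G_M[1])}\,(G_M[1]-1).$$

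A hat denotes substitution of the fits from (1) and of empirical moments. Moments of functions of $X$ are estimated with the survey weights. The three estimators are
$$\hat\theta_{O,l}=\frac{\mathbb P_N\hat H_O[b_l\hat\Delta]}{\mathbb P_N\hat H_O[b_l]},\qquad 
\hat\theta_{W,l}=\frac{\mathbb P_N(\hat H_W[b_l\hat\Delta]+b_l\hat\psi)}{\mathbb P_N\hat H_W[b_l]},\qquad 
\hat\theta_{{\rm DR},l}=\frac{\mathbb P_N(\hat H_O[b_l\hat\Delta]+b_l\hat\psi)}{\mathbb P_N\hat H_O[b_l]}.$$
The first relies on $\mathcal M_O$, the second on $\mathcal M_W$, and the third on their union.

### 2.3 Combining the estimators

Consider the contrasts
$$D_1=\sqrt N(\hat\theta_{\rm DR}-\hat\theta_O),\qquad D_2=\sqrt N(\hat\theta_{\rm DR}-\hat\theta_W).$$
Under the double robustness condition, at least one is asymptotically pure noise. We would like to remove that contrast from $\hat\theta_{\rm DR}$ and keep the other.

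If standardized $k$-dimensional parts of the contrasts have squared lengths $s$ and $t$, we keep the multiple $F_k(s,t)$ of the first and $F_k(t,s)$ of the second. With $[x]_0^1=\min\{1,\max(0,x)\}$, we use
$$F_4(s,t)=\left[\frac{2s-t}{s+t}\right]_0^1\left\{1-\frac4{s+t}+\frac{12}{(s+t)^2}\right\}\tag{2}$$
and, for $k\ge8$,
$$F_k(s,t)=\left(1-\frac{2k-6}{s}\right)_+1(s>t).\tag{3}$$
Rule (3) applies positive-part James–Stein shrinkage to the larger contrast.

## 3 Computation

To handle unequal variances, we average over sets of $k$ principal components. Decomposing a weighted loss into subproblems is an idea of Berger (1979).

**Algorithm 1.** The input is $k=4$ or $k\ge8$, with $k\le K$.

1. Using only a random subsample of $\lceil N^{2/3}\rceil$ records, compute plug-in estimates of the covariance matrices $\Sigma_1,\Sigma_2$ defined in Section 4.1.
2. Let $(\lambda_{jl},e_{jl})$ be the eigenpairs of the $j$th estimate. Put $z_{jl}=e_{jl}^\top D_j/\sqrt{\lambda_{jl}}$, where $D_j$ uses all records.
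3. Let $S_1,S_2$ be independent random $k$-subsets of $\{1,\dots,K\}$. Their inclusion probabilities are $\min(1,c_j\lambda_{jl})$, with $c_j$ chosen so that these sum to $k$. Put $Q_j=\sum_{l\in S_j}z_{jl}^2$.
4. Averaging over the subsets only, compute
$$a_{1l}=E\{F_k(Q_1,Q_2)\mid l\in S_1\},\qquad a_{2l}=E\{F_k(Q_2,Q_1)\mid l\in S_2\}.$$
5. Put $\hat c=\sum_{j,l}(1-a_{jl})e_{jl}e_{jl}^\top D_j$. Replace $\hat c$ by zero if it is undefined or $\|\hat c\|>\log N$.
6. Return $\hat\theta^{(k)}=\hat\theta_{\rm DR}-\hat c/\sqrt N$.

Systematic sampling (Madow, 1949) gives the subsets in step 3 with at most $K$ possible values each, so step 4 is a short finite sum. By step 5, $\hat\theta^{(k)}$ is consistent wherever $\hat\theta_{\rm DR}$ is.

## 4 Asymptotic properties

Assumption 1 and the following conditions hold throughout.

**Assumption 2.**

(a) $K$ and the dimension of $X$ are fixed. Under all laws considered, $X$, $Y$ and $d_A$ are bounded by a fixed constant.

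(b) The reference law $P_0$ belongs to $\mathcal M_O\cap\mathcal M_W$. Under $P_0$, $E(XX^\top)$ is nonsingular, each $E(b_l)>0$, and $\sup(\pi_A+\pi_B)<1$.

(c) Under $P_0$, $\operatorname{Var}(Y\mid X,I_t=1)=\sigma_t^2g_t'$, where $\sigma_t>0$ and $g_t'=g'(X^\top\beta_t)$.

Part (c) is automatic for a binary outcome with the logistic link. For the identity link, it means constant variance within each arm.

For an estimator sequence $\tilde\theta$ and $M\in\{O,W\}$, define the local maximum risk
$$R_M(\tilde\theta)=\sup_{c>0}\ \sup_{(P_N)}\ \limsup_{N\to\infty}E_{P_N}\min\{N\|\tilde\theta-\theta(P_N)\|^2,c\}.$$
The inner supremum is over all sequences in $\mathcal M_M$ that converge to $P_0$ in total variation, at any rate. It includes sequences along which the error in the other model is too small to detect, and sequences along which that error dominates the sampling noise.

### 4.1 The cost of double robustness

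Evaluate the following quantities at $P_0$. Let $\bar b_l=b_l/E(b_l)$ and $u_l=\bar b_l(\Delta-\theta_l)$. Let $\Pi$ be the $L^2(P_0)$ projection onto the span of the coordinates of $I_tX(Y-g_t)$, $t=0,1$. Applying operators coordinatewise, define
$$\phi_0=H_W[u]+\Pi(\bar b\psi),\qquad \phi_1=\bar b\psi-\Pi(\bar b\psi),\qquad \phi_2=H_O[u]-H_W[u],$$
and $\Sigma_j=\operatorname{Var}(\phi_j)$. The first theorem is a standard efficiency calculation that fixes the benchmarks.

**Theorem 1.** With minima taken over all estimators,
$$\min R_O=R_O(\hat\theta_O)=\operatorname{tr}(\Sigma_0+\Sigma_2),\qquad \min R_W=R_W(\hat\theta_W)=\operatorname{tr}(\Sigma_0+\Sigma_1).$$
Moreover, $R_O(\hat\theta_{\rm DR})=R_W(\hat\theta_{\rm DR})=\operatorname{tr}(\Sigma_0+\Sigma_1+\Sigma_2)$.

Write $\mathcal E_M(\tilde\theta)=R_M(\tilde\theta)-\min R_M$. An estimator is **doubly efficient at $P_0$** if $\mathcal E_O=\mathcal E_W=0$. For the DR estimator, $\mathcal E_O+\mathcal E_W=\operatorname{tr}(\Sigma_1+\Sigma_2)$.

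**Remark 1.** On the $\sqrt N$ scale, the variance in Theorem 3 of Du et al. equals $\operatorname{Var}(I_Ad_A\Delta+\psi)$ at $P_0$. For the ATE, the influence function of $\hat\theta_{\rm DR}$ is the residual of this variable after linear regression on $I_Ad_A$. Our DR benchmark is therefore at least as precise as their estimator.

### 4.2 Three effects and four effects

**Theorem 2.** There is a universal constant $c_0>0$ with the following property. If $\Sigma_1$ and $\Sigma_2$ have rank at most three, and in particular if $K\le3$, every estimator satisfies
$$\mathcal E_O+\mathcal E_W\ge c_0\operatorname{tr}(\Sigma_1+\Sigma_2).$$
For $K=1$, the inequality holds with $1/6$ in place of $c_0$.

For the ATE, it follows that every estimator has $\max(R_O,R_W)\ge\Sigma_0+\frac7{12}(\Sigma_1+\Sigma_2)$.

To state the positive results, define the effective rank and the imbalance by
$$k_{\rm eff}=\min_{j=1,2}\frac{\operatorname{tr}\Sigma_j}{\|\Sigma_j\|},\qquad r=\frac{\max_{j=1,2}\operatorname{tr}\Sigma_j}{\min_{j=1,2}\operatorname{tr}\Sigma_j},$$
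where $\|\Sigma_j\|$ is the largest eigenvalue. We set $r=\infty$ if exactly one of the two matrices is zero.

**Theorem 3.** If $\Sigma_1,\Sigma_2$ are nonsingular, $k_{\rm eff}\ge4$ and $r\le6/5$, then $\hat\theta^{(4)}$ is doubly efficient at $P_0$.

The two matrices need not commute. Section 5 shows that the conditions can hold with $K=4$, so the restriction to three in Theorem 2 is sharp.

### 4.3 Many effects

**Theorem 4.** For each $\delta\in(0,1)$ there is $k_0$, depending only on $\delta$, such that the following hold for every integer $k\ge k_0$.

(a) If $\Sigma_1,\Sigma_2$ are nonsingular, $k_{\rm eff}\ge k$ and $r\le(e/2)^{(1-\delta)k/2}$, then $\hat\theta^{(k)}$ is doubly efficient at $P_0$.

(b) If $\Sigma_1,\Sigma_2$ have rank at most $k$ and $r\ge(e/2)^{(1+\delta)k/2}$, then no estimator is doubly efficient at $P_0$.

Suppose both matrices are positive multiples of the identity. As $r\to\infty$, the number of effects needed for double efficiency is then
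$$\left\{\frac{2}{1-\log2}+o(1)\right\}\log r.$$
Part (b) also rules out double efficiency for every $K$ when $\Sigma_2=0\ne\Sigma_1$. The phenomenon therefore depends on the selection model being informative about the population covariates.

## 5 An example

We give an exact example in place of a simulation. Let $G$ be uniform on $\{1,\dots,K\}$, and let $x$ be independent and uniform on $\{-1,0,1\}$. Put $b_l=1(G=l)$ and $X=(b_l,xb_l)_{l\le K}$. For $0<\epsilon<1/2$ and $\ell\ge0$, take a binary outcome with
$$\pi_A=\epsilon,\qquad \pi_B=\tfrac12,\qquad \pi_T=\operatorname{expit}(\ell x),\qquad g_t=\operatorname{expit}(x+2t-1).$$

The effect $\Delta$ is a nonconstant even function of $x$, so $E(uX^\top)=0$. Also $1^\circ=0$. Hence $H_O[u]=I_Au/\epsilon$ and $H_W[u]=(I_A+I_B)u/(\epsilon+1/2)$, which gives
$$\Sigma_2=v_2\,\mathrm{Id},\qquad v_2=K\operatorname{Var}(\Delta)\left(\frac1\epsilon-\frac1{\epsilon+1/2}\right).$$

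By symmetry and disjointness of the subgroups, $\Sigma_1=v_1\mathrm{Id}$, where $v_1$ is a continuous function of $\ell$ alone. As $\ell\to\infty$, the variance of $\bar b\psi$ diverges. The variance of $\Pi(\bar b\psi)$ stays bounded, because each arm has probability at least $1/4$ at two values of $x$. Thus $v_1$ and $v_2$ can tend to infinity in any fixed ratio while $\Sigma_0$ stays bounded.

Take $K=4$ and $v_1=v_2\to\infty$. By Theorem 3, the local maximum risk of $\hat\theta^{(4)}$, divided by that of the DR estimator, tends to $1/2$ in both models. By Theorem 1, no estimator can make this ratio smaller than $1/2$ in both.

## 6 Conclusion

The efficiency cost of double robustness can be removed entirely when it is sufficiently balanced and spread over enough effects. Four is the smallest number for which this is possible.

Our results concern total squared error near a law at which all working models hold. They do not provide an improvement for each subgroup separately, confidence intervals, or a theory for growing covariate dimension. We have not optimized $c_0$ or the constant $6/5$, and the unavoidable loss for three effects may be numerically small. The sufficient conditions use effective rank while the necessary ones use rank, so a full characterization for unequal eigenvalues remains open.

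# Supplementary materials

## S1 Proof of theorems

### S1.1 Proof of Theorem 1

Let $\theta_O(P),\theta_W(P),\theta_{\rm DR}(P)$ be the three estimators with $\mathbb P_N$ replaced by $P$.

**Lemma 1.**

(a) Under $P_0$, the vectors $\phi_0,\phi_1,\phi_2$ are centered and mutually uncorrelated.

(b) Near $P_0$, the functionals $\theta_O,\theta_W,\theta_{\rm DR}$ equal $\theta$ on $\mathcal M_O$, $\mathcal M_W$ and their union, respectively. Let $P_N\to P_0$ in total variation, and put $U_j=\sqrt N(\mathbb P_N-P_N)\phi_j$. Up to $o_p(1)$ terms,
$$\begin{aligned}
\sqrt N\{\hat\theta_O-\theta_O(P_N)\}&=U_0+U_2,\\
\sqrt N\{\hat\theta_W-\theta_W(P_N)\}&=U_0+U_1,\\
\sqrt N\{\hat\theta_{\rm DR}-\theta_{\rm DR}(P_N)\}&=U_0+U_1+U_2.
\end{aligned}$$
The $U_j$ converge jointly to independent $N(0,\Sigma_j)$ vectors.

(c) There is a family $P_\zeta$ through $P_0$, with $\zeta_j\in\operatorname{range}\Sigma_j$, that is differentiable in quadratic mean with score $(\phi_0,\phi_1,\phi_2)$. It lies in $\mathcal M_O$ when $\zeta_1=0$, and in $\mathcal M_W$ when $\zeta_2=0$. In both cases,
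$$\theta(P_\zeta)=\theta(P_0)+\textstyle\sum_j\Sigma_j\zeta_j+o(\|\zeta\|).$$

*Proof.* (a) We have $EH_M[u]=Eu=0$. The vectors $\bar b\psi$ and $\Pi(\bar b\psi)$ have mean zero given $(I_A,I_B,X)$, and $\phi_1$ is orthogonal to $\Pi(\bar b\psi)$. It remains to show that $H_W[u]$ is orthogonal to $\phi_2$.

For an observed function $S$ of $(I_A,I_B,X)$, write $S_A(X)$ and $S_B(X)$ for its values on the two samples. For $S=G_W[f]$,
$$S_A-S_B=d_Af-f^\circ/q=\Lambda_fZ.$$
Hence, for each coordinate $S$ of $H_W[u]$, the difference $S_A-S_B$ is linear in $Z$. It follows that
$$E(SCf^\circ)=E\{(S_A-S_B)f^\circ\}=0$$
for every $f$. By construction $S$ is orthogonal to $G_W[1]$, and so also to $I_Ad_A=G_W[1]+C1^\circ$. Since $\phi_2$ is a linear combination of $Cu^\circ$, $C1^\circ$ and $I_Ad_A-1$, part (a) follows.

(b) Stack (1) with the equations defining the empirical moments in Section 2.2. Near the solution at $P_0$, the stacked function and its first two derivatives are uniformly bounded. Its expected Jacobian is block triangular and nonsingular. Here $\operatorname{Var}(G_M[1])>0$, because $G_M[1]$ has mean one and vanishes on blank records.

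The empirical and $P_N$ equations, with their derivatives, converge locally uniformly to those under $P_0$. Both systems therefore have roots converging to the $P_0$ root. These roots are unique, because the equations in (1) are gradients of strictly convex losses, up to sign. Taylor expansion about the $P_N$ root gives asymptotic linearity with the $P_0$ influence function. The Lindeberg theorem gives the normal limit.

A correct working model solves its population equation in (1). Also, $EH_O[f]=Ef$ always, and $EH_W[f]=Ef$ under $\mathcal M_W$. Under either model, $E(b_l\psi)$ equals the difference between the true and fitted values of $E(b_l\Delta)$. These facts prove the claims about the functionals.

To identify the influence functions, differentiate at $P_0$. The mean of $H_M[f]$ has zero derivative in its regression coefficients. Its derivative in $\alpha$ also vanishes, since that of $E(Cf^\circ)$ is $E(f^\circ Z^\top)=0$. The mean of $b_l\psi$ has zero derivative in $(\alpha,\tau)$, and its derivative in $\beta_t$ cancels that of $E(b_l\Delta)$. This gives the expansions of $\hat\theta_W$ and $\hat\theta_{\rm DR}$.

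For $\hat\theta_O$, the outcome fits contribute
$$\sum_t(2t-1)E(\bar b\,g_t'X^\top)\{E(I_tg_t'XX^\top)\}^{-1}I_tX(Y-g_t).$$
By Assumption 2(c), this equals $\Pi(\bar b\psi)$.

(c) Let $S=\zeta_0^\top H_W[u]+\zeta_2^\top\phi_2$. Both $H_O[u]$ and $H_W[u]$ are orthogonal to $I_Ad_A$, so $ES_A=0$. Multiply the law of $X$ by $1+S_A$, and add $(S_B-S_A)/(1-\pi_B)$ to $\operatorname{logit}\pi_B$. The resulting score is $S$ on both samples, and also on blank records because both the score and $S$ are centered. When $\zeta_2=0$, the change in the logit is linear in $X$.

Next write $\zeta_0^\top\Pi(\bar b\psi)=\sum_tI_tc_t^\top X(Y-g_t)$ and $\zeta_1^\top\phi_1=\sum_tI_th_t(X)(Y-g_t)$. Multiply the conditional law of $Y$ in arm $t$ by
$$1+(Y-g_t)\left[h_t(X)+\frac{g\{X^\top(\beta_t+\sigma_t^2c_t)\}-g_t}{\sigma_t^2g_t'}\right].$$
This has the required score. When $\zeta_1=0$, the new conditional mean is $g\{X^\top(\beta_t+\sigma_t^2c_t)\}$. Leave $\pi_T$ unchanged.

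For small $\zeta$ these are valid laws, and their density ratios have bounded derivatives in $\zeta$. This gives differentiability in quadratic mean. The expansion of $\theta$ follows by differentiating $\theta_{\rm DR}(P_\zeta)$ and using (a). ∎

Part (b) gives the risks stated in Theorem 1. For the lower bounds, apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) to the subfamilies $\zeta_1=0$ and $\zeta_2=0$. Their information bounds are $\Sigma_0+\Sigma_2$ and $\Sigma_0+\Sigma_1$. ∎

### S1.2 Proof of Theorem 2

Let $\varphi$ be the standard normal density on $\mathbb R^k$. For $j=1,2$, let $\nu_j$ be a rotation-invariant measure with mass $|\nu_j|\in(0,\infty)$ and finite second moment. Put $m_j=\nu_j*\varphi$ and $L_j=m_j/\varphi$. With $x_1,x_2$ independent standard normal vectors, define
$$\mathcal I_j=\int\frac{\|\nabla m_j\|^2}{m_j},\qquad \mathcal J_j=E\,\frac{\|\nabla\log L_j(x_j)\|^2}{1/L_1(x_1)+1/L_2(x_2)}.$$

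**Lemma 2.** If $\Sigma_1,\Sigma_2$ have rank at most $k$, every estimator satisfies
$$|\nu_1|\,\mathcal E_W+|\nu_2|\,\mathcal E_O\ge\frac1k\sum_{j=1}^2(\mathcal J_j-\mathcal I_j)\operatorname{tr}\Sigma_j.$$

*Proof.* We may assume that both risks are finite. Then $\sqrt N\{\tilde\theta-\theta(P_0)\}$ is tight under $P_0$. Along a subsequence it converges jointly with the normalized score of Lemma 1(c). By Le Cam's third lemma, it then converges under every $P_{\zeta/\sqrt N}$.

Such limits are the laws of one randomized statistic in the Gaussian limit experiment (van der Vaart, 1998, Theorem 7.10). That experiment has independent observations $N(h_j,\Sigma_j)$, $j=0,1,2$, with $h_j=\Sigma_j\zeta_j$. As an estimator of $h_0+h_1+h_2$, the statistic has risk at most $R_W$ when $h_2=0$, and at most $R_O$ when $h_1=0$.

For $j=1,2$, factor $\Sigma_j=A_jA_j^\top$ with $A_j$ of size $K\times k$. Write $h_j=A_j\xi_j$, and allow the estimator to observe $x_j\sim N(\xi_j,\mathrm{Id})$. Give $(\xi_1,\xi_2)$ the prior measure $\nu_1\otimes\delta_0+\delta_0\otimes\nu_2$, and independently let $h_0\sim N(0,c\Sigma_0)$. The integrated risk is at most $|\nu_1|R_W+|\nu_2|R_O$. It is at least the integrated posterior variance, which has three parts.

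- The parameter $h_0$ contributes $(|\nu_1|+|\nu_2|)\frac c{1+c}\operatorname{tr}\Sigma_0$.
- Within component $j$, the posterior mean of $\xi_j$ is $\nabla\log L_j(x_j)$. Its integrated squared error is $k|\nu_j|-\mathcal I_j$, by Brown's (1971) identity. By rotation invariance, the contribution is $(k|\nu_j|-\mathcal I_j)\operatorname{tr}\Sigma_j/k$.
- The variance between components contributes
$$\iint\frac{L_1L_2}{L_1+L_2}\,\|A_1\nabla\log L_1-A_2\nabla\log L_2\|^2\varphi(x_1)\varphi(x_2)\,dx_1dx_2.$$
The cross term is odd in $x_1$ and vanishes. By rotation invariance, the rest equals $\sum_j\mathcal J_j\operatorname{tr}\Sigma_j/k$.

Add these parts, let $c\to\infty$, and use Theorem 1. ∎

We now take $\nu_1=\nu_2=\nu$ and drop the subscripts. It suffices to find $\nu$ on $\mathbb R^3$ with $\mathcal J>\mathcal I$, since then $c_0=(\mathcal J-\mathcal I)/(3|\nu|)$ works.

*Step 1: an integral.* For independent $s,t\sim\chi^2_k$, let
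$$\Upsilon_k=\frac{64}{81}E\frac{s}{e^{-4s/9}+e^{-4t/9}}=\frac{32}{81}E\left[s\,e^{2(s+t)/9}\operatorname{sech}\frac{2(s-t)}9\right].$$
Absorbing $s\,e^{2(s+t)/9}$ into the gamma densities gives
$$\Upsilon_k=\tfrac{32}{81}\,k\,(9/5)^{k+1}E\operatorname{sech}(4V/5).$$
Here $V$ is the difference of independent unit-scale gamma variables with shapes $k/2+1$ and $k/2$, so $E\cos(wV)=(1+w^2)^{-(k+2)/2}$. The Fourier identity
$$\operatorname{sech}(4V/5)=\tfrac58\int_{\mathbb R}\cos(wV)\operatorname{sech}(5\pi w/8)\,dw$$
therefore yields
$$\Upsilon_k=\tfrac45\,k\,(9/5)^{k-1}\int_{\mathbb R}(1+w^2)^{-(k+2)/2}\operatorname{sech}(5\pi w/8)\,dw.$$

We have $5\pi/8<2$. Also $\cosh2w\le(1+w^2)^2$ for $|w|\le4/3$. Indeed, $(\cosh2w-1-2w^2)/w^4$ increases with $|w|$, and $\cosh(8/3)<7.3<(25/9)^2$. Restricting the integral to this range and substituting $y=w/\sqrt{1+w^2}$ gives
$$\Upsilon_k\ge\tfrac85\,k\,(9/5)^{k-1}\int_0^{4/5}(1-y^2)^{(k+3)/2}dy.$$
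The last integral exceeds $0.524$ for $k=1$ and $0.454$ for $k=3$. Hence
$$\Upsilon_1>5/6,\qquad \Upsilon_3>7.\tag{S1}$$

*Step 2: dimension one.* Take $\nu=3\,N(0,8)$. Then $L(x)=e^{4x^2/9}$, $\mathcal I=1/3$ and $\mathcal J=\Upsilon_1$. Thus $(\mathcal J-\mathcal I)/|\nu|>1/6$, which proves the claim for $K=1$.

*Step 3: dimension three.* We use a normal scale mixture of the type introduced by Strawderman (1971). With $s=\|x\|^2$, put
$$m_\epsilon(x)=(2\pi)^{-3/2}\int_\epsilon^1e^{-vs/9}\,dv.$$
Each normal component has variance at least $9/2$. For $0<\epsilon<1$, therefore, $m_\epsilon=\nu*\varphi$ for a measure $\nu$ allowed in Lemma 2.

By Cauchy–Schwarz, $\|\nabla m_\epsilon\|^2/m_\epsilon$ is at most a constant times $\int_0^1v^2s\,e^{-vs/9}dv$. The integral of this bound over $\mathbb R^3$ is proportional to $\int_0^1v^{-1/2}dv<\infty$. Hence $\mathcal I(m_\epsilon)\to\mathcal I(m_0)$ as $\epsilon\to0$. Fatou's lemma gives $\liminf\mathcal J(m_\epsilon)\ge\mathcal J(m_0)$. It is thus enough to show that $\mathcal J(m_0)>\mathcal I(m_0)$.

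Let $\mu(z)=\int_0^1e^{-vz}dv=(1-e^{-z})/z$, so that $L=e^{s/2}\mu(s/9)$ for $m_0$. Jensen's inequality gives $\mu(z)\ge e^{-z/2}$. Also $-\mu'/\mu\le1/2$, since it is the mean of a nonincreasing density on $[0,1]$. Consequently,
$$L\ge e^{4s/9},\qquad \|\nabla\log L\|^2\ge\tfrac{64}{81}s,$$
and (S1) gives $\mathcal J(m_0)\ge\Upsilon_3>7$.

On the other hand, polar coordinates give
$$\begin{aligned}
\mathcal I(m_0)&=\frac{12}{\sqrt{2\pi}}\int_0^\infty z^{3/2}\frac{\mu'(z)^2}{\mu(z)}\,dz\\
&=\frac{12}{\sqrt{2\pi}}\int_0^\infty\left\{\frac{1-e^{-z}}{z^{3/2}}-\frac{2e^{-z}}{z^{1/2}}+\frac{z^{1/2}e^{-2z}}{1-e^{-z}}\right\}dz.
\end{aligned}$$
The first two terms cancel, each having integral $2\sqrt\pi$ in absolute value. Expanding the third as a geometric series,
$$\mathcal I(m_0)=3\sqrt2\sum_{n\ge2}n^{-3/2}<3\sqrt2\times1.613<6.85.$$
This proves Theorem 2. ∎

### S1.3 Proof of Theorem 3

Let $x\sim N(\xi,\mathrm{Id})$ and $y\sim N(0,\mathrm{Id})$ be independent in $\mathbb R^k$. Put $s=\|x\|^2$ and $t=\|y\|^2$.

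**Lemma 3.** Suppose $\Sigma_1,\Sigma_2$ are nonsingular, $k_{\rm eff}\ge k$, and
$$E\|F_k(s,t)x-\xi\|^2+r\,E\{F_k(t,s)^2t\}\le k\quad\text{for all }\xi\in\mathbb R^k.\tag{S2}$$
Then $\hat\theta^{(k)}$ is doubly efficient at $P_0$.

*Proof.* The two models enter symmetrically, so take $P_N\in\mathcal M_W$ with $P_N\to P_0$. By Lemma 1, up to $o_p(1)$ terms,
$$D_1=h+U_1,\qquad D_2=U_2,\qquad \sqrt N\{\hat\theta^{(k)}-\theta(P_N)\}=U_0+U_1+U_2-\hat c.$$
Here $h=h_N$ is deterministic and possibly unbounded.

First suppose that these relations are exact, the $U_j$ are independent $N(0,\Sigma_j)$, the $\Sigma_j$ are known, and $\hat c$ is not truncated. Put $\hat h_j=\sum_la_{jl}e_{jl}e_{jl}^\top D_j$. The error is $U_0+(\hat h_1-h)+\hat h_2$. These three terms are orthogonal in $L^2$, because $U_0$ is centered and independent of the others, $\hat h_1$ is even in $U_2$, and $\hat h_2$ is odd in $U_2$.

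Since $k_{\rm eff}\ge k$, the inclusion probabilities are $k\lambda_{jl}/\operatorname{tr}\Sigma_j$. With $\xi_l=e_{1l}^\top h/\sqrt{\lambda_{1l}}$, Jensen's inequality gives
$$E\|\hat h_1-h\|^2\le\frac{\operatorname{tr}\Sigma_1}{k}E\sum_{l\in S_1}\{F_k(Q_1,Q_2)z_{1l}-\xi_l\}^2,\qquad 
E\|\hat h_2\|^2\le\frac{\operatorname{tr}\Sigma_2}{k}E\{F_k(Q_2,Q_1)^2Q_2\}.$$
Apply (S2) conditionally on the subsets. The mean squared error is at most $\operatorname{tr}(\Sigma_0+\Sigma_1)$, for every $h$ and every choice of eigenbases and subset designs.

Both (2) and (3) satisfy $\sqrt s\{1-F_k(s,t)\}\to0$ and $F_k(t,s)\to0$ as $s\to\infty$, uniformly for bounded $t$. The correction therefore extends to $\xi\in[-\infty,\infty]^K$. It is jointly continuous in $\xi$, the eigenpairs, the subset probabilities and the $U_j$, except where $Q_1=Q_2$ for some pair of subsets. That event has probability zero. By Fatou's lemma, the risk bound also holds for infinite $\xi$.

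Now return to the actual estimator. The eigenpairs, the subset probabilities and $\xi$ are functions of the subsample, and they are tight when $\xi$ is compactified. The covariance estimates are consistent by the argument for Lemma 1(b). Removing the subsample changes the $U_j$ by $o_p(1)$, so the two groups of variables are asymptotically independent.

Every subsequence thus has a further subsequence along which the error converges in law to a mixture of the Gaussian-model errors above. The correction is tight, so its truncation at $\log N$ has no effect in the limit. It follows that $R_W(\hat\theta^{(k)})\le\operatorname{tr}(\Sigma_0+\Sigma_1)$. ∎

It remains to verify (S2) for $k=4$ and $r=6/5$. We use the Poisson representation of James and Stein (1961). If $J$ is Poisson with mean $\|\xi\|^2/2$, we may take $s\mid J\sim\chi^2_{k+2J}$, and
$$E\{f(s)\xi^\top x\}=E\{2Jf(s)\}.$$
The left side of (S2) minus four is therefore $E\Gamma_{J+4}$, where
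$$\Gamma_n=E\{F_4(s,t)^2s+\tfrac65F_4(t,s)^2t-4JF_4(s,t)+2J-4\mid J=n-4\}.$$
We show that $\Gamma_n<0$ for every $n\ge4$.

Given $J=n-4$, the variables $\rho=s+t\sim\chi^2_{2n}$ and $V=t/\rho\sim\operatorname{Beta}(2,n-2)$ are independent. Put
$$a=1-4/\rho+12/\rho^2,\qquad p=(3V-1)_+,\qquad w=(3V-2)_+,\qquad \omega=p-w.$$
Then $F_4(s,t)=a(1-\omega)$ and $F_4(t,s)=a\omega$. Inverse chi-square moments give
$$\begin{aligned}
\mu_n:=Ea&=1-\frac2{n-1}+\frac3{(n-1)(n-2)},\\
M_n:=E(\rho a^2)&=2n-8+\frac{20}{n-1}-\frac{24}{(n-1)(n-2)}+\frac{18}{(n-1)(n-2)(n-3)}.
\end{aligned}$$
The terms of $\Gamma_n$ that do not involve $\omega$ sum to
$$\Gamma_n^0=\frac{n-2}{n}M_n-4(n-4)\mu_n+2n-12=-\frac1{n(n-1)}\left(56-\frac{48}{n-2}-\frac{18}{n-3}\right).$$

Checking each third of $[0,1]$ shows that
$$\omega^2-2\omega(1-V)=\tfrac53(p^2-w^2)-\tfrac43(p+w),\qquad \omega^2V\le\tfrac23p^2.$$
Hence
$$\Gamma_n\le\Gamma_n^0+M_nE\{\tfrac95p^2-\tfrac53w^2-\tfrac43(p+w)\}+4(n-4)\mu_nE(p-w).\tag{S3}$$
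Integrating $P(V>1-z)=(n-1)z^{n-2}-(n-2)z^{n-1}$ gives
$$Ep=\left(\tfrac23\right)^{n-1}\frac{n+4}{n},\qquad Ep^2=\left(\tfrac23\right)^{n-1}\frac{4(n+7)}{n(n+1)},$$
$$Ew=3^{1-n}\frac{2n+2}{n},\qquad Ew^2=3^{1-n}\frac{2(2n+5)}{n(n+1)}.$$
The right side of (S3) is thus an explicit rational number. Its values to three decimals are:

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| Bound (S3) | −0.149 | −0.373 | −0.132 | −0.032 | −0.024 | −0.053 | −0.089 |

For $n\ge11$, discard the terms in $w$, which are nonpositive. We have
$$2n-8+\frac{17}{n-1}\le M_n\le2n-6,\qquad 4(n-4)\mu_n\le4n-24+\frac{36}{n-1}.$$
These imply $M_nEp^2\le8Ep$ and $4(n-4)\mu_n-\frac43M_n\le\frac43(n-9)$. Therefore $\Gamma_n\le\Gamma_n^0+\frac43(n+2)Ep$, and
$$n(n-1)\Gamma_n\le-48+\tfrac43\left(\tfrac23\right)^{n-1}(n-1)(n+2)(n+4).$$
The last term is less than $46$ at $n=11$ and decreases thereafter. This proves (S2), and Theorem 3 follows from Lemma 3. ∎

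### S1.4 Proof of Theorem 4

Let $\gamma=(1-\log2)/2$, so that $e^{\gamma k}=(e/2)^{k/2}$.

(a) Use the notation of Lemma 3 with $k\ge8$. Put $c=2k-6$ and $\eta=E\{t^21(t>c)\}$. The estimator $(1-c/s)x$ has risk
$$k-c(2k-4-c)E(s^{-1})=k-2cE(s^{-1})$$
(James and Stein, 1961). Taking the positive part of the multiplier does not increase the risk (Baranchik, 1964).

Rule (3) differs from the positive-part estimator only when $t\ge s>c$, and there it returns zero. Since $1(t\ge s)\le t^2/s^2$, this adds at most $\eta\|\xi\|^2E(s^{-2})$ to the risk. By the Poisson representation and $k\ge8$,
$$\|\xi\|^2E(s^{-2})=E\frac{2J}{(k+2J-4)(k+2J-6)}\le E\frac1{k+2J-2}=E(s^{-1}).$$
Moreover, $F_k(t,s)^2t\le t^21(t>c)/s$. The left side of (S2) is therefore at most
$$k+\{(1+r)\eta-2c\}E(s^{-1}).$$
So (S2) holds whenever $1+r\le2c/\eta$.

The Chernoff bound $P(\chi^2_m>mz)\le(ze^{1-z})^{m/2}$, valid for $z>1$, gives
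$$\eta=k(k+2)P(\chi^2_{k+4}>2k-6)\le e^{-\gamma k+o(k)}.$$
For large $k$, every $r\le e^{(1-\delta)\gamma k}$ is thus allowed, and Lemma 3 applies.

(b) Lemma 2 is symmetric in the two models, so assume $\operatorname{tr}\Sigma_1\ge\operatorname{tr}\Sigma_2$. Choose $v>1$ and $\gamma'$ such that$$\tfrac12\{v-\log(1+v)\}<\gamma'<(1+\delta)\gamma.$$
Take $\nu_1=N(0,v\,\mathrm{Id})$, and let $\nu_2$ be a point mass of size $\varrho=e^{\gamma'k}$ at the origin. Then $\mathcal I_1=k/(1+v)$, $\mathcal I_2=\varrho k$ and $\mathcal J_2=0$. With $x\sim N\{0,(1+v)\mathrm{Id}\}$,
$$\frac{\mathcal J_1}{k}=\frac{v^2}{(1+v)^2}E\left\{\frac{\|x\|^2}{k}\,\frac{\varrho}{\varrho+L_1(x)}\right\}.$$

As $k\to\infty$, $\|x\|^2/k\to1+v$ in $L^1$. Also $k^{-1}\log L_1(x)\to\{v-\log(1+v)\}/2<\gamma'$ in probability. Hence $\mathcal J_1/k\to v^2/(1+v)$.

If an estimator is doubly efficient, Lemma 2 now gives
$$\{v-1-o(1)\}\operatorname{tr}\Sigma_1\le e^{\gamma'k}\operatorname{tr}\Sigma_2,$$
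where the $o(1)$ term depends only on $k$ and $\delta$. For large $k$, this contradicts $r\ge e^{(1+\delta)\gamma k}$. ∎
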